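# Approximation Schemes for Continuous Time Service Network Design on Fixed Terminal Networks

Claude

*Autonomous unpublished manuscript*

A consolidation carrier keeps its terminals for years, while its shipments change daily and can be timed arbitrarily finely. Boland, Hewitt, Marshall, and Savelsbergh showed that the resulting *Continuous Time Service Network Design Problem* can be solved without building the full time-expanded network, but their method relies on integer programming. We ask whether, on a given network, near-optimal schedules can be found in polynomial time. Consider $n$ terminals, and suppose that fixed costs, as well as unit costs at full load, vary over the arcs by a factor of at most $\rho$. We compute a schedule that costs at most $1+\varepsilon$ times the optimum, meets every available and due time exactly, and loads trailers to at most $1+\varepsilon$ times their capacity. The running time is a function of $n,\rho,\varepsilon$ times a fixed polynomial in the binary input length. For integer quantities and bounded integer capacities, no overload is needed. Unless P = NP, neither the excess cost nor, in general, the overload can be avoided. The function is doubly exponential, which is unavoidable under the Exponential Time Hypothesis.

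*Key words:* service network design, time-expanded network, approximation scheme

## 1. Introduction

Less-than-truckload and parcel carriers save money by placing many shipments on one trailer, so they must choose routes and dispatch times together. Boland et al. (2017) formulated this task as the Continuous Time Service Network Design Problem (CTSNDP) and solved it by refining partially time-expanded networks. Their benchmark instances have only 20 or 30 terminals. What makes the models large is the number of shipments and, above all, the number of points in time.

Their experiments suggest that fine time resolution need not be an obstacle, but they prove no polynomial running time. This leaves a basic question: **once the terminal network is fixed, can near-optimal continuous time schedules be computed in polynomial time?**

There are three difficulties.

- A shipment may have no slack, so rounding times can destroy feasibility.
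- Consolidations propagate. With two routes of different lengths, chains of dependent dispatches can form a two-dimensional grid, which makes exact optimization NP-hard on one fixed network (Section 5).
- A flexible shipment can use spare capacity anywhere in a long time window, so distant parts of the schedule interact.

Our starting point is Theorem 1 of Boland et al. (2017), which says that a dispatch time may be taken to be an available time plus a sum of travel times. Such a sum depends only on how often each arc is used. We exploit this to construct a measure on the time axis, reflecting the amount of freight, under which the graph of possible interactions has *polynomial growth*. Time can then be cut into regions of bounded freight with few interactions between them. The regions are not intervals. Each consists of several stretches of time that are linked by travel times. Flexible shipments are handled by a linear program in which regions trade spare capacity.

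Our contributions are (1) an approximation scheme with exact time windows on every fixed network, which needs a small overload in general and none for integer quantities and capacities, and (2) lower bounds showing that its excess cost, its overload, and its doubly exponential constant are necessary. The constant is far too large for computation, so the result concerns the complexity of the problem and does not replace existing solvers.

Section 2 discusses earlier work. Section 3 defines the problem and states the main theorem, which is proved in Section 4. Section 5 gives the lower bounds, and Section 6 lists open questions.

## 2. Literature review

The closest work is on dynamic discretization discovery. The method of Boland et al. (2017) was developed further by Hewitt (2019), Marshall et al. (2021), and Van Dyk and Koenemann (2023). Helber et al. (2026) describe the current state of the art and optimize the refinement step. These methods are exact and solve an integer program in each iteration. Boland et al. (2019) study empirically what is lost by using a uniform time grid. We know of no earlier approximation scheme for CTSNDP on arbitrary fixed networks.

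Fleischer and Skutella (2007) obtain approximation schemes for flows over time from condensed time-expanded networks. Their flows are fractional, carry no fixed charges, and may use a horizon stretched by $1+\varepsilon$. When the network is part of the input, CTSNDP contains the directed Steiner forest problem, which is hard to approximate within any constant (Dodis and Khanna 1999). The related joint replenishment problem with deadlines is APX-hard when the number of retailers is unbounded (Bienkowski et al. 2015).

We use several known ideas. The overall strategy is the shifting technique of Hochbaum and Maass (1985) and Baker (1994). Lemma 2 adapts a familiar device from ergodic theory, in which a measure is made quasi-invariant by averaging its translates. Lemma 4 is the random partition of Calinescu et al. (2005), analyzed through ball growth as in Mendel and Naor (2007). Our treatment of long windows is related to linear grouping (Fernandez de la Vega and Lueker 1981). The linear program is solved in the manner of Karmarkar and Karp (1982). It is rounded by a Shapley–Folkman argument (Aubin and Ekeland 1976) and the method of Beck and Fiala (1981).

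## 3. Problem description

The flat network $\mathcal D=(\mathcal N,\mathcal A)$ has $n$ terminals and $m\le n^2$ arcs. Arc $a$ has an integer travel time $tt_a>0$, a fixed cost $f_a>0$ per trailer, a trailer capacity $u_a>0$, and a cost $c_a\ge0$ per unit of freight. Commodity $k\in\mathcal K$ has an origin $o_k$, a destination $d_k\ne o_k$, a quantity $q_k>0$, and integer available and due times $e_k$ and $l_k$. All data are rational and written in binary. Paths are simple. We write $tt(P)$, $c(P)$, $q(\mathcal K')$, and so on for sums.

A *dispatch* is a pair $(a,t)\in\mathcal A\times\mathbb R$. A *journey* along $P=(a_1,\dots,a_p)$ is a sequence of dispatches $(a_i,t_i)$ with $t_i+tt_{a_i}\le t_{i+1}$. It is *nonstop* if equality holds throughout. It *serves* $k$ if $P$ is an $o_k$–$d_k$ path, $e_k\le t_1$, and $t_p+tt_{a_p}\le l_k$.

A *solution with overload $\eta$* assigns to each commodity one journey that serves it. It assigns to each dispatch $(a,t)$ an integer number $y_{at}$ of trailers, such that the total quantity on the dispatch, its *load*, is at most $(1+\eta)u_ay_{at}$. The cost is
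$$\sum_{(a,t)}f_ay_{at}+\sum_kq_k\,c(P_k),$$
where $P_k$ is the path of $k$. We assume that a solution exists, and let OPT be the least cost *without* overload. This is the CTSNDP of Boland et al. (2017), because cycles can be replaced by waiting and dispatch times can be rounded down to integers.

Let $\gamma_a=c_a+f_a/u_a$ be the unit cost at full load. The *spread* of the network is the larger of $\max f_a/\min f_a$ and $\max\gamma_a/\min\gamma_a$. It involves neither the travel times nor the commodities.

**Theorem 1.** *There is a deterministic algorithm that, given $\varepsilon\in(0,1]$ and an instance with $n$ terminals and spread at most $\rho$, returns a solution with overload $\varepsilon$ and cost at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is*
$$2^{2^{\mathrm{poly}(n,\rho,1/\varepsilon)}}\cdot(\text{input length})^{O(1)},\tag{1}$$
*where the exponent $O(1)$ is an absolute constant.*

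**Corollary 1.** *A solution without overload can be computed whose cost is at most*

*(a) $(1+\varepsilon)\mathrm{OPT}$, if all $q_k$ and $u_a$ are integers and $u_a\le U$, in time (1) with $\varepsilon/U$ in place of $\varepsilon$;*

*(b) $(1+\varepsilon)\mathrm{OPT}$, if $u_a\ge q(\mathcal K)$ for all $a$, in time (1);*

*(c) $(2+\varepsilon)\mathrm{OPT}$ in general, in time (1).*

*Proof.* For (a), apply Theorem 1 with $\eta=\varepsilon/(5U)$. An overloaded dispatch with $y$ trailers exceeds its capacity by at least one unit, so $\eta Uy\ge1$. Adding $\lceil\eta y\rceil\le2\eta Uy$ trailers repairs it, and $(1+\eta)(1+2\eta U)\le1+\varepsilon$. In (b), no dispatch can be overloaded. For (c), apply Theorem 1 with $\varepsilon/2$ and double all trailer counts. Q.E.D.

## 4. An approximation scheme for CTSNDP

We may assume that $\rho$ and $1/\varepsilon$ are integers. It suffices to obtain cost $(1+O(\varepsilon))\mathrm{OPT}$ and overload $O(\varepsilon)$, with absolute constants in the $O(\cdot)$. We call a number *bounded* if it is at most $2^{\mathrm{poly}(n,\rho,1/\varepsilon)}$, and a computation *efficient* if it takes time (1). For example, the number of paths is bounded.

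**Algorithm 1** APPROXIMATE-CTSNDP

1. Simplify the instance (Section 4.1) and compute a measure $\mu$ on the time axis (Section 4.2).
2. For each of a few scales and each of a list of partitions of time into regions (Sections 4.2 and 4.3), solve a linear program (Section 4.4).
3. Take the linear program of least value and convert its solution to a schedule (Section 4.6).

Section 4.5 shows that one of these linear programs has value close to OPT.

### 4.1. Simplifying the instance

Choose units of money and quantity so that $\min f_a=\min\gamma_a=1$. Then $f_a,\gamma_a\in[1,\rho]$ and $u_a\ge1/\rho$. Put
$$\lambda=n\rho,\qquad\delta=\varepsilon/\lambda .$$
We use two facts repeatedly.

- A dispatch on $a$ with load $x$, at least one trailer, and no overload costs at least $\max\{1,\gamma_ax\}$. Hence $\mathrm{OPT}\ge\max\{1,q(\mathcal K)\}$.
- A quantity $x\ge0$ can be sent on a journey along $P$, with at least one trailer per dispatch, at cost at most $\gamma(P)x+\lambda\le\lambda(x+1)$.

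**Lemma 1.** *It suffices to treat instances in which*

*(i) every commodity is either small, with $q_k<\delta$, or large, with $q_k=\delta(1+\varepsilon)^j\le1/\delta$ for an integer $j\ge0$; and*

*(ii) the $2|\mathcal K|$ times $e_k,l_k$ are distinct rational numbers.*

*Proof.* Send each commodity with $q_k>1/\delta$ alone, along a path $P$ that minimizes $\gamma(P)$ subject to $tt(P)\le l_k-e_k$. This costs at most $\gamma(P)q_k+\lambda$. Deleting $k$ from an optimal solution frees $\lfloor q_k/u_a\rfloor$ trailers on each of its arcs, and so saves at least $\gamma(P)q_k-\lambda$. The loss is at most $2\lambda\le2\varepsilon q_k$, which sums to at most $2\varepsilon\mathrm{OPT}$.

Round the remaining quantities that are at least $\delta$ down to the required form. This does not increase OPT, and undoing it multiplies costs and loads by at most $1+\varepsilon$.

Finally, decrease each $e_k$ and increase each $l_k$ by less than $1/3$, so that they become distinct. This does not increase OPT either. Replacing each dispatch time $t$ by $\lfloor t+1/2\rfloor$, and merging coinciding dispatches, restores the original time windows without increasing cost or overload. Q.E.D.

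The small commodities form one *class*, and the large commodities of each size form another. The number of classes is bounded.

### 4.2. Measuring and partitioning time

Fix a fastest path for each origin–destination pair. If $P$ is this path for commodity $k$, let $I_k=[e_k,\,l_k-tt(P)]$. Every journey serving $k$ starts in $I_k$.

For each pair, repeatedly select the largest left endpoint among its intervals $I_k$ that do not yet contain a selected point. The intervals whose endpoints are selected are disjoint, so their commodities need different first dispatches. Thus at most OPT points are selected per pair. Let $Z$ be the set of all selected points. Then $|Z|\le n^2\mathrm{OPT}$, and every $I_k$ contains a point of $Z$ selected for its own pair.

Let $\nu$ be the measure that places mass $q_k$ on each of $e_k$ and $l_k$, and an additional unit on each point of $Z$. Its total mass $V$ satisfies $1\le V\le2n^2\mathrm{OPT}$ and $V\le3|\mathcal K|/\delta$. Its atoms have mass at most $2/\delta$.

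For $z\in\mathbb Z^{\mathcal A}$, write $|z|=\max_a|z_a|$ and $\langle z\rangle=\sum_az_a\,tt_a$. Put $\alpha=2^{m+2}n^2$.

**Lemma 2.** *One can efficiently compute a finitely supported measure $\mu\ge\nu$ such that $\mu(\mathbb R)\le\alpha\,\mathrm{OPT}$, every atom has mass at most $\alpha/\delta$, and*
$$\mu(I+\langle z\rangle)\le(1+|z|)^{2m}(\mu(I)+1)\tag{2}$$
*for every interval $I$ and every $z\in\mathbb Z^{\mathcal A}$.*

*Proof.* Let $w(z)=(1+|z|)^{-2m}$. For $r\ge1$, at most $m2^m(1+r)^{m-1}$ vectors have $|z|=r$. Therefore
$$\sum_{|z|>R}w(z)\le2^m(1+R)^{-m},\qquad\sum_zw(z)\le2^{m+1}.$$
Define $\mu_\infty(I)=\sum_zw(z)\,\nu(I+\langle z\rangle)$. The inequality $1+|z|\le(1+|z-y|)(1+|y|)$ gives $w(z-y)\le(1+|y|)^{2m}w(z)$. Hence
$$\mu_\infty(I+\langle y\rangle)\le(1+|y|)^{2m}\mu_\infty(I).$$

Let $R$ be the least nonnegative integer with $(1+R)^m\ge2^mV$. Obtain $\mu$ by keeping only the terms with $|z|\le R$, of which there are at most $6^mV$. The omitted mass is at most 1, so $\mu(I)\le\mu_\infty(I)\le\mu(I)+1$, and (2) follows. The other claims follow from $w(0)=1$ and $\sum w\le2^{m+1}$. Q.E.D.

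From now on, *mass* refers to $\mu$. Let $s\ge\alpha/\delta$. Starting with $h_0=-\infty$, let $h_{j+1}$ be the least $t$ with $\mu((h_j,t])\ge s$, as long as there is one. The finite points $h_j$ are the *$s$-marks*. They divide $\mathbb R$ into *$s$-cells* $(h_j,h_{j+1}]$ and a last cell that is unbounded to the right. The construction has the following properties.

- There are at most $\mu(\mathbb R)/s$ marks.
- Every cell has mass at most $2s$, and every cell but the last has mass at least $s$.
- An interval without a mark has mass less than $s$.
- An interval of mass less than $s$ meets at most two cells.

Let $G_s$ be the graph on the $s$-cells in which two cells are adjacent if they are consecutive, or if one contains a time $t$ and the other contains $t+tt(P)$ for some path $P$. Write $B(X,r)$ for the ball of radius $r$ about $X$. The next bound is independent of $s$, the travel times, and the commodities.

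**Lemma 3.** *For every cell $X$ and integer $r\ge1$, we have $|B(X,r)|\le(1+r)^{10m}$.*

*Proof.* Let $X=X_0,\dots,X_\ell$ be a walk in $G_s$ with $\ell\le r$. There are vectors $z_0=0,z_1,\dots,z_\ell$ with $|z_i-z_{i-1}|\le1$ such that $X_i-\langle z_i\rangle$ meets or abuts $X_{i-1}-\langle z_{i-1}\rangle$. The union of these translated cells is an interval containing $X$. By (2), its mass is at most $3s(1+r)^{2m+1}$.

Let $J$ be the union of all intervals that contain $X$ and have at most this mass. Then $\mu(J)\le6s(1+r)^{2m+1}$, and every cell of $B(X,r)$ lies in $J+\langle z\rangle$ for some $|z|\le r$. By (2), these translates have total mass at most
$$(2r+1)^m(1+r)^{2m}(\mu(J)+1)\le7s\,2^m(1+r)^{5m+1}.$$
All cells but one have mass at least $s$. Thus $|B(X,r)|\le8\cdot2^m(1+r)^{5m+1}\le(1+r)^{10m}$. Q.E.D.

A partition of the cells into *regions* is said to *cut* $X$ if $B(X,n)$ is not contained in one region. We identify a region with the union of its cells.

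**Lemma 4.** *There is a bounded integer $\chi$, independent of $s$, for which one can efficiently compute a list of partitions with two properties: every region has at most $\chi$ cells, and every cell is cut by at most a fraction $\delta/(2n^2)$ of the list.*

*Proof.* Choose an integer $R$, polynomial in $n$ and $1/\delta$, such that $r^*=(2R+1)n$ satisfies
$$\frac{10m\ln(1+r^*)}{R}\le\frac{\delta}{2n^2}.$$
By Lemma 3, we can greedily color the cells with $\chi=(1+2r^*)^{10m}$ colors so that distinct cells within distance $2r^*$ have different colors.

For each ordering of the colors and each $i\in\{1,\dots,R\}$, assign every cell $X$ to the cell of $B(X,2in)$ whose color comes first. Cells with the same assignment form a region. A region lies in a ball of radius $2in$, so it has at most $\chi$ cells. The list has $\chi!\,R$ entries.

If the first-colored cell of $B(X,(2i+1)n)$ lies in $B(X,(2i-1)n)$, then all of $B(X,n)$ is assigned to it. For fixed $i$, the fraction of orderings that cut $X$ is therefore at most
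$$1-\frac{|B(X,(2i-1)n)|}{|B(X,(2i+1)n)|}\le\ln\frac{|B(X,(2i+1)n)|}{|B(X,(2i-1)n)|}.$$
The average over $i$ telescopes to at most $R^{-1}\ln|B(X,r^*)|\le\delta/(2n^2)$. Q.E.D.

### 4.3. Default journeys, rides, and plans

A *section* is a triple $\sigma=(P,i,i')$, where $P=(a_1,\dots,a_p)$ is a path and $1\le i\le i'\le p$. It stands for the subpath $P_\sigma=(a_i,\dots,a_{i'})$ together with its position in $P$. Let $H$ be the number of pairs consisting of a section and a class. For a scale $s$, define
$$M_0=3\lambda\chi s,\qquad M=\frac{M_0}{\varepsilon},\qquad b=\frac{6\alpha HM}{\delta},\qquad L=\frac{4^{m+4}\alpha H}{\delta},\qquad\Gamma=\frac{4(L+3)b}{s}.$$
The number $\Gamma$ does not depend on $s$. The algorithm tries the scales
$$s=\frac{n^2\alpha}{\delta}\,\Gamma^j,\qquad0\le j<n/\delta.\tag{3}$$
All these parameters are bounded. Fix a scale and a partition. Region $Y$ *owns* the commodities $\mathcal K_Y=\{k:e_k\in Y\}$. Note that $q(\mathcal K_Y)+|Z\cap Y|\le\nu(Y)\le2\chi s$.

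**Default journeys.** A *mark journey* is a nonstop journey that leaves at an $s$-mark along one of the fixed fastest paths. There are at most $n^2$ of them per mark. It belongs to the region that contains the mark.

If $I_k$ contains an $s$-mark, then it contains the right endpoint of the cell of $e_k$. The *default journey* of $k$ is then the mark journey leaving at that endpoint. Otherwise we call $k$ *urgent*. In that case $I_k$ lies in one cell and has mass less than $s$. The default journey is then the nonstop journey along the fastest path that leaves at a point of $Z\cap I_k$ selected for the pair of $k$.

The *default solution* of $Y$ operates all mark journeys of $Y$ and sends every commodity in $\mathcal K_Y$ on its default journey. It costs at most $\lambda(2\chi s+n^2\chi)\le M_0$.

**Slots.** Let $g_1<\dots<g_r$ be the $b$-marks. If $r=0$, there are no slots. Otherwise add a point $g_0$ below $g_1$ and all available times, and points $g_{r+1}<g_{r+2}$ above $g_r$ and all due times. The *slots* are
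$$S_j=[g_j,g_{j+2}],\qquad0\le j\le r.$$
There are at most $2\mu(\mathbb R)/b$ slots, each of mass at most $5b$. Since $b>2s$, an $s$-cell contains at most one $b$-mark, so a region meets a bounded number of slots.

**Rides and plans.** The *reduced times* of a journey along $P$, or along a section of $P$, are
$$\theta_j=t_j-tt(a_1,\dots,a_{j-1}).$$
The precedence conditions of a journey say exactly that its reduced times are nondecreasing. A *ride of type $(\sigma,S)$* is a journey along $P_\sigma$ whose reduced times lie in the slot $S$.

A *plan* for $k$ consists of an $o_k$–$d_k$ path $P$, a division of $P$ into consecutive sections, and a slot for each section. The slots must lie in $[e_k,l_k-tt(P)]$, and each must end no later than the next begins. Consequently, *any* rides of the types named in a plan combine into a journey that serves $k$.

A *resource* is a triple consisting of a section, a slot, and a class. The number of resources is at most
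$$\frac{2H\mu(\mathbb R)}{b}\le\frac{\varepsilon\,\mathrm{OPT}}{3\lambda M}.\tag{4}$$

### 4.4. A linear program over the regions

A *timetable* is a list of at most $M$ dispatches. Repeated entries are treated as different dispatches until the end of the algorithm. A timetable *serves* $k$ if it contains a journey that does.

A region can own arbitrarily many small commodities, and all their time windows must be respected. Even so, few timetables need to be considered.

**Lemma 5.** *Let $\mathcal K'\subseteq\mathcal K$, and let $\mathcal B$ be a nonempty set of times of bounded cardinality. One can efficiently compute a list of at most $2^{2^{\mathrm{poly}(n,\rho,1/\varepsilon)}}$ timetables with the following property. Suppose that a timetable $(a_i,t_i)_i$, with all $t_i\ge\min\mathcal B$, serves every commodity in $\mathcal K'$. Then the list contains a timetable $(a_i,t_i')_i$ that also serves every commodity in $\mathcal K'$ and preserves all valid inequalities of the forms*
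$$t_i+tt_{a_i}\le t_j,\qquad\beta\le t_i,\qquad t_i+tt_{a_i}\le\beta\qquad(\beta\in\mathcal B).$$

*Proof.* Enumerate the sequence of arcs, and a linear order $\prec$ on the symbols for the departures, the arrivals, and the points of $\mathcal B$. A *$\prec$-journey* is a sequence of entries whose arcs form a path and in which each arrival precedes the next departure in $\prec$. Call a vector of departure times *admissible* if

1. all its times are at least $\min\mathcal B$, and the values of the symbols are nondecreasing along $\prec$; and
2. every $k\in\mathcal K'$ is served by a $\prec$-journey.

For each enumerated choice we list one admissible vector, if there is one. This suffices. Given a timetable as in the statement, sort its symbols by value, and break ties by placing arrivals first, points of $\mathcal B$ second, and departures last. Its own times are admissible for this order, and every admissible vector preserves the stated inequalities.

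It remains to find an admissible vector. Condition 1 is a system of difference constraints and bounds. Compute its componentwise least solution $t$ by shortest paths, and stop if the system is infeasible.

Suppose that some $k$ is not served by a $\prec$-journey under $t$. Consider the $\prec$-journeys from $o_k$ to $d_k$ that arrive by $l_k$ under $t$. Every admissible vector $t^*$ satisfies $t^*\ge t$, so it must serve $k$ by one of these. If there are none, stop. Otherwise let $i$ be the last, in $\prec$, of their first departures. Every admissible vector satisfies $t_i^*\ge e_k$, whereas $t_i<e_k$. Add this bound to the system and repeat. Each pair $(i,k)$ is used at most once, so there are at most $M|\mathcal K'|+1$ rounds. Q.E.D.

For region $Y$, apply Lemma 5 to $\mathcal K_Y$ and a set $\mathcal B_Y$ that contains:

- the smallest point of the support of $\mu$;
- all points $g$ and $g+tt(P)$, where $g$ is an endpoint of a slot meeting $Y$ and $P$ is a path;
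- enough available and due times that, for every component $I$ of $\mathbb R\setminus\mathcal B_Y$, each of the sets $\{k\in\mathcal K_Y:e_k\in I\}$ and $\{k\in\mathcal K_Y:l_k\in I\}$ has total quantity less than $\delta/(2M)$.

Since $q(\mathcal K_Y)\le2\chi s$, a left-to-right sweep meets the last requirement with a bounded number of points.

A *configuration* $C$ of $Y$ consists of the following.

1. A timetable from the list of $Y$, with between 1 and $M$ trailers on each dispatch.
2. For each $k\in\mathcal K_Y$, a division of $q_k$ among plans for $k$ and journeys of the timetable that serve $k$. A large commodity must use a single option.
3. *Offers*. An offer reserves a quantity for one class on a ride of the timetable, of a specified type $(\sigma,S)$ with $S$ meeting $Y$. For a large class, this quantity is a multiple of the class size. The offers total at most $M$.

On each dispatch, the load from journeys and offers may not exceed $u_ay+\delta$. The cost of $C$ is its trailer cost plus the variable cost of its journeys and offers. Plans carry no cost here. For a resource $r$, let $D_r(C)$ be the quantity that the plans of $C$ demand, and $O_r(C)$ the quantity that $C$ offers.

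Fix the timetable, the trailers, and all decisions concerning large classes. The remaining decisions form a polytope, and we use its vertices as the columns of the following program. For a resource $r$ with section $\sigma$, put $\gamma_r=\gamma(P_\sigma)$.
$$\begin{aligned}\text{(LP)}\qquad\text{minimize}\quad&\sum_{Y,C}\mathrm{cost}(C)\,x_{YC}+\sum_r\gamma_rw_r\\\text{subject to}\quad&\sum_Cx_{YC}=1&&\text{for every region }Y,\\&\sum_{Y,C}\big(D_r(C)-O_r(C)\big)x_{YC}\le w_r&&\text{for every resource }r,\\&x,w\ge0.\end{aligned}$$
The variable $w_r$ represents capacity bought *in bulk*, on dedicated trailers. If some region has no configuration, we discard this scale and partition. Otherwise (LP) is feasible.

**Lemma 6.** *A basic optimal solution of (LP) can be computed efficiently.*

*Proof.* To separate the dual, we must minimize
$$\mathrm{cost}(C)+\sum_r\pi_r\big(D_r(C)-O_r(C)\big)$$
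over the configurations of a region, for given prices $\pi\ge0$. Only a cheapest plan is needed for each commodity. It is found by enumerating the path and its sections and applying dynamic programming to the slots.

Now enumerate the timetable, the trailer counts, the options of the at most $2\chi s/\delta$ large commodities, and the at most $M/\delta$ places offered to large commodities. This is a bounded number of decisions in addition to the timetable, each with a bounded number of choices. What remains is an explicit linear program for the small class. Separation is therefore efficient.

The ellipsoid method solves the dual with polynomially many separation calls, and (LP) has an optimal solution supported on the columns generated (Grötschel et al. 1988, Chapter 6). We compute a basic optimal solution on those columns. Q.E.D.

### 4.5. Bounding the value of the linear program

**Theorem 2.** *For some scale in (3) and some partition from Lemma 4, the value of (LP) is at most $(1+11\varepsilon)\mathrm{OPT}$.*

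*Proof.* Fix an optimal solution. Suppose that $k$ travels along $P$ with reduced times $\theta_1\le\dots\le\theta_p$. Put $\theta_0=e_k$ and $\theta_{p+1}=l_k-tt(P)$. The *gaps* of $k$ are the at most $n$ intervals $[\theta_i,\theta_{i+1}]$, all of which lie in $I_k$.

We construct configurations in six steps. The restrictions on their size and their timetables are established only in Steps 5 and 6.

*Step 1: choosing the scale.* Call a gap *short* if its mass is less than $s$, *long* if its mass is at least $\Gamma s$, and *medium* otherwise. A gap is medium for at most one of the $n/\delta$ scales. Hence there is a scale at which the commodities with a medium gap have total quantity at most $\delta\,\mathrm{OPT}$. Fix this scale. Urgent commodities have only short gaps.

*Step 2: choosing the partition.* Call $k$ *cut* if the cell of one of $\theta_0,\dots,\theta_p$ is cut. If an urgent commodity is cut, then so is the cell containing the departure point of its default journey, since all of $I_k$ lies in that cell.

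Add the total quantity of the cut commodities to the number of points of $Z$ in cut cells. By Lemma 4, the average of this sum over the list is at most
$$\frac{\delta}{2n^2}\big(n\,q(\mathcal K)+|Z|\big)\le\delta\,\mathrm{OPT}.$$
Fix a partition for which the sum is at most this bound.

Let every region operate all its mark journeys. By (3), this costs at most $\lambda n^2\mu(\mathbb R)/s\le\varepsilon\mathrm{OPT}$. Move every commodity that is cut or has a medium gap to its default journey, operated by its owner. This costs at most a further $2\lambda\delta\,\mathrm{OPT}=2\varepsilon\mathrm{OPT}$.

*Step 3: dividing the remaining solution.* Give each dispatch $(a,t)$ of the optimal solution, with its trailers, to the region containing $t$. Call a remaining commodity *local* if all its gaps are short, and *global* otherwise. Break the journey of each global commodity at those long gaps that lie between two dispatches. We call the pieces *segments*.

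The endpoints of a short gap lie in equal or consecutive cells. Moreover, $t_i$ and $\theta_i$ lie in equal or adjacent cells. Thus all dispatch times of a local commodity lie within distance $n$ of the cell of $e_k$. This cell is not cut, so the whole journey belongs to the owner of $k$. In the same way, each segment belongs entirely to the region containing its first reduced time.

If there is a global commodity, then there are $b$-marks, and hence slots. A segment has *index* $j$ if its first reduced time lies in $(g_j,g_{j+1}]$. Its reduced times all lie in $S_j$, because the short gaps between them have total mass less than $ns\le b$. The segment is therefore a ride with slot $S_j$, and this slot meets its region. That region offers the ride, with the quantity and class of the commodity. The offer costs exactly the variable cost that the segment had in the optimal solution.

*Step 4: giving plans to global commodities.* An interval containing $x$ of the $b$-marks has mass at most $2b(x+1)$. So a long gap contains at least $2L+5$ of them. In each long gap between two segments of $k$, choose a $b$-mark with at least $L+2$ other $b$-marks of the gap on either side.

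These *separators* divide $[\theta_0,\theta_{p+1}]$ into closed windows, one for each segment. Every window contains at least $L+2$ of the $b$-marks. This also holds when there is only one segment, since its window then contains a long first or last gap.

For each segment, let $J$ be the set of indices of the slots contained in its window. It is an interval of at least $L$ integers. Choosing an index from $J$ for every segment of $k$ yields a plan for $k$.

The index $j$ of a segment may fail to lie in its set $J$. By the choice of separators, this happens only if $S_j$ contains $e_k$ or $l_k-tt(P)$. In the first case of failure, $g_j<e_k$ and $\min J=j+1$. In the second, $l_k-tt(P)<g_{j+2}$ and $\max J\in\{j-2,j-1\}$. In both cases $j$ is within distance 2 of $J$. For a fixed section, which determines $P$, and a fixed index $j$, inequality (2) bounds the total quantity of such segments by
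$$\nu(S_j)+\nu(S_j+tt(P))\le5b+4^m(5b+1)\le4^{m+2}b.\tag{5}$$

Now fix a section and a class, and consider their segments. Give index $j$ a capacity equal to the total quantity of the segments with index $j$. This is exactly the quantity offered for the corresponding resource. Assign as much segment quantity as possible to indices, with each segment restricted to its set $J$.

By the max-flow min-cut theorem, the unassigned quantity equals
$$\max_F\big(q(F)-\mathrm{cap}(U_F)\big),$$
where $F$ ranges over sets of segments and $U_F$ is the union of their sets $J$. Segments of $F$ whose own index lies in $U_F$ are paid for by $\mathrm{cap}(U_F)$. The others have an index outside $U_F$ but within distance 2 of it, and they are counted in (5). The set $U_F$ consists of at most $2\mu(\mathbb R)/(bL)$ maximal intervals, each of which has at most four such neighboring indices. The unassigned quantity is therefore at most
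$$4\cdot\frac{2\mu(\mathbb R)}{bL}\cdot4^{m+2}b\le\frac{\delta\,\mathrm{OPT}}{H}.$$
In a large class all quantities are equal, so the assignment can be taken to be integral.

For each global $k$, let $\varphi_k$ be the least assigned fraction among its segments. Scale the assignment of each of its segments down to the fraction $\varphi_k$. Combining these assignments independently distributes the quantity $\varphi_kq_k$ over plans. Send the rest on the default journey, which is a mark journey because $k$ is not urgent. Summed over the $H$ pairs, the quantity sent in this way is at most $\delta\,\mathrm{OPT}$, at a cost of at most $\varepsilon\mathrm{OPT}$.

Demand is now at most supply for every resource, no dispatch is overloaded, and the total cost is at most $(1+4\varepsilon)\mathrm{OPT}$.

*Step 5: replacing expensive regions.* Suppose that a region has cost $\kappa>M$. Replace its configuration by its default solution, and buy in bulk everything it offered. Every dispatch cost at least $\gamma_a$ times its load, so the bulk purchase costs at most $\kappa$. The new cost is at most $\kappa+M_0\le(1+\varepsilon)\kappa$. The total is thus at most $(1+9\varepsilon)\mathrm{OPT}$.

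Every region now costs at most $M$. Hence it has at most $M$ dispatches, at most $M$ trailers, and offers totaling at most $M$. Its timetable serves every commodity it owns. Urgent commodities are served by the journeys assigned to them, and all others by mark journeys.

*Step 6: passing to listed timetables.* Replace each timetable by the one given by Lemma 5. Journeys remain journeys. Rides keep their types, because a type imposes only a lower bound on the first departure and an upper bound on the last arrival, and both bounds belong to $\mathcal B_Y$.

Suppose that $k\in\mathcal K_Y$ uses a journey starting with dispatch $i$. If $[e_k,t_i]$ contains a point of $\mathcal B_Y$, then $t_i'\ge e_k$. Otherwise $e_k$ lies in the component of $\mathbb R\setminus\mathcal B_Y$ that contains $t_i$. Over all $i$, the commodities of the latter kind have total quantity less than $\delta/2$. The same argument applies to due times.

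Thus the commodities that lose one of their journeys have total quantity less than $\delta$. Move each of them entirely to a journey of the new timetable that serves it. Such a journey exists by Lemma 5. This adds less than $\delta$ to each load, does not increase any demand, and costs at most $\lambda\delta=\varepsilon$ per region. There are at most $\mu(\mathbb R)/s+1\le2\,\mathrm{OPT}$ regions.

We now have valid configurations, each a convex combination of columns of (LP). Together with the bulk purchases, they cost at most $(1+11\varepsilon)\mathrm{OPT}$. Q.E.D.

### 4.6. Converting a solution of (LP) to a schedule

**Theorem 3.** *A basic solution of (LP) with value $v$ can be converted efficiently to a solution of CTSNDP with overload $3\varepsilon$ and cost at most $v+\varepsilon\mathrm{OPT}$.*

*Proof.* The number of positive variables is at most the number of regions plus the number of resources. Every region has at least one positive variable. Hence the number of regions that use more than one configuration is at most the number of resources. Replace each such region by its default solution, and buy its expected offers in bulk. This costs at most $M_0+\lambda M\le2\lambda M$ per replaced region.

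Realize the bulk purchase of each resource by one nonstop ride whose reduced times equal the left endpoint of its slot. Rounding up its trailer counts costs at most $\lambda$. By (4), these two operations together cost at most $\varepsilon\mathrm{OPT}$.

For each resource, allocate the demand to the offered rides, and place the excess on the bulk ride. In a large class, demands and offers are multiples of the class size, so each commodity receives a single ride for each section of its plan.

Each large commodity now has one journey. For a small commodity, lay out its quantity on an interval, subdivide it first by option, and then subdivide each plan by the rides allocated in each of its sections. The common refinement divides the commodity among polynomially many journeys that serve it. Every load is at most $u_ay+\delta$.

It remains to choose one journey for each small commodity. Use one variable for the fraction of a commodity on each of its journeys, and suppose that $F>0$ variables are fractional. At most $F/2$ commodities have a fractional variable. Call a dispatch *active* if at least $2n$ fractional variables use it. A journey has at most $n-1$ dispatches, so fewer than $F/2$ dispatches are active.

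There is therefore a nonzero change of the fractional variables that preserves all commodity totals and all active loads. Choose its sign so that the variable cost does not increase. Apply it until some variable becomes integral, and repeat.

Once a dispatch is inactive, its load can grow by less than $2n\delta$. Every dispatch in use has $y\ge1$, so its final load is at most
$$u_ay+3n\delta=u_ay+3\varepsilon/\rho\le(1+3\varepsilon)u_ay.$$
Merging coinciding dispatches preserves this inequality. Q.E.D.

*Proof of Theorem 1.* By Lemmas 2, 4, 5, and 6 and Theorem 3, Algorithm 1 is efficient. By Theorems 2 and 3, it solves the simplified instance with cost at most $(1+12\varepsilon)\mathrm{OPT}$ and overload $3\varepsilon$. Lemma 1 transfers this to the original instance with a further loss of $O(\varepsilon)$. Dividing $\varepsilon$ by an absolute constant completes the proof. Q.E.D.

## 5. Limits of approximation

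**Theorem 4.**

*(a) There is one flat network, with 44 terminals, travel times in $\{1,2,3\}$, and $f_a=c_a=1$, $u_a=3$ on all arcs, on which the following holds. For unit quantities and rational available and due times, it is strongly NP-hard to find a solution of cost at most OPT, whatever overload is allowed.*

*(b) On a single arc with rational quantities, it is NP-hard to approximate OPT within any factor below $3/2$ without overload.*

*(c) Under the Exponential Time Hypothesis, the running time in Theorem 1 cannot be improved to $2^{2^{o(n+1/\varepsilon)}}\cdot(\text{input length})^{O(1)}$, even for spread 1 and unit quantities.*

Rational times are converted to integers by a change of unit. Parts (a) and (c) use the same encoding of vertex cover.

Let $G'$ be a graph of maximum degree 3 whose vertices are pairs $(i,t)$, consisting of a *layer* $i$ and an integer $t$. Suppose that each edge is of one of two forms:

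- a *unit edge*, joining $(i,t)$ to $(i,t+1)$; or
- an edge of *kind* $(i,j,d)$ with $i\ne j$, joining $(i,t)$ to $(j,t+d)$.

Let $W$ be a positive integer with $W\ge|d|$ for all kinds. Write $\tau(G')$ for the vertex cover number.

**Lemma 7.** *If $G'$ has $E_1$ unit edges and $E_2$ other edges, one can construct an instance with two terminals per layer and two per kind, unit quantities, and $f_a=c_a=1$, $u_a=3$, such that*
$$\mathrm{OPT}=E_1+5E_2+\tau(G').$$
*A solution of cost $E_1+5E_2+x$, with any overload, yields a vertex cover of size at most $x$.*

*Proof.* For each layer $i$, create a *lane* $(x_i,y_i)$ with travel time $W$. For each kind $(i,j,d)$, create terminals $o,o'$ and arcs $(o,x_i)$, $(y_i,o')$, $(o,x_j)$, $(y_j,o')$. Their travel times are $2W$, $2W$, $2W+d$, and $2W-d$, respectively.

An edge of this kind at $(i,t)$ becomes a commodity from $o$ to $o'$ that is available at $t-2W$ and due at $t+3W$. It has exactly two journeys. One uses lane $i$ at time $t$, and the other uses lane $j$ at time $t+d$. Its other two dispatches cannot be shared, so it contributes 5 to the cost, apart from lane trailers.

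A unit edge becomes a commodity from $x_i$ to $y_i$ that is available at $t$ and due at $t+1+W$. It uses lane $i$ at a time in $[t,t+1]$ and contributes 1, apart from lane trailers.

Rounding the times of the lane dispatches down to integers therefore gives a vertex cover. Conversely, a vertex cover gives a solution with one lane trailer per vertex, each carrying at most three units. Q.E.D.

*Proof of Theorem 4.* For (b), take a Partition instance whose numbers sum to $2U$. Use one arc with $tt=f=1$, $c=0$, and $u=U+1$. Each number becomes a commodity with $(e,l)=(0,2)$. Add two unit commodities, with $(e,l)=(0,1)$ and $(1,2)$. The optimum is 2 if a partition exists, and at least 3 otherwise.

For (a) and (c), let $G$ be a graph of maximum degree 3 with vertices $v\in\{1,\dots,N\}$ and edges $e\in\{1,\dots,E\}$. For some $\eta>0$, approximating $\tau(G)$ within $1+\eta$ is NP-hard (Alimonti and Kann 2000). Replacing an edge by a path of length $2\ell+1$ increases the vertex cover number by exactly $\ell$, and covers convert back in polynomial time (Poljak 1974). We construct $G'$ as such a subdivision.

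For each incidence between a vertex $v$ and an edge $e$, we build a *wire* of even length starting at $v$. We then join the ends of the two wires of $e$ by one edge. Below, $e$ is the $i$th edge at $v$, with $i\in\{1,2,3\}$, and $v$ is the $j$th end of $e$, with $j\in\{1,2\}$.

For (a), let $W=2E+2$. Regard the time $yW+x$, with $0\le x<W$, as row $y$ and column $x$. Place $v$ in layer 0, row $2v$, column 0. Its wire

1. steps to layer $i$ at the same position;
2. follows unit edges to column $2e$;
3. steps to layer $3+j$; and
4. descends one row at a time to row 0, alternating between layers $3+j$ and $5+j$.

The wire has length $2+2e+2v$. The two wires of $e$ end at the same position in layers 4 and 5, where we join them. Wires are disjoint outside layer 0. In layers 1 to 3, the row and the layer identify the wire, and in layers 4 to 7, the column and the layer do.

There are 8 layers and $3+6+4+1=14$ kinds, all with $d\in\{0,\pm W\}$. Lemma 7 gives 44 terminals. Measuring time in units of $W$ makes the network independent of $G$, with travel times in $\{1,2,3\}$. All numbers in the construction are polynomially bounded, which proves (a).

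For (c), let $h$ be the least integer with $2^h>\max\{N,E\}$, and regard the time $2^hy+x$ as row $y$ and column $x$. Place $v$ in layer 0, row $v$, column 0. Its wire first passes through $h+1$ layers reserved for $i$. It enters them at the same position and then adds the binary digits of $e$ to the column, one per step. Next it passes through $h+1$ layers reserved for $j$. It enters them at row $v$, column $e$, and then removes the binary digits of $v$ from the row, one per step.

The wire has length $2h+2$ and ends at row 0, column $e$, where we join the two wires of $e$. Wires are disjoint for the same reason as before. Each step changes the time by 0 or by a signed power of two determined by the layer, so there are $O(h)$ layers and kinds. Thus $n=O(h)$. Since $E\le3\tau(G)$,
$$\mathrm{OPT}=(22h+27)E+\tau(G)\le(66h+82)\,\tau(G).$$
A solution within a factor $1+\varepsilon$, for $\varepsilon=\eta/(66h+82)$, therefore approximates $\tau(G)$ within $1+\eta$.

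Here $n+1/\varepsilon=O(\log N)$. The stated running time would be $2^{N^{o(1)}}$, and 3-SAT would be solvable in subexponential time. This contradicts the Exponential Time Hypothesis (Impagliazzo and Paturi 2001). Q.E.D.

## 6. Conclusions and Future Work

On a fixed terminal network, arbitrarily fine timing makes exact optimization NP-hard, but it does not prevent approximation. Hard time windows can be met at nearly optimal cost in polynomial time, with an arbitrarily small overload in general and none for integer quantities and capacities. The structural reason is Lemma 3: under a suitable measure of time, the interactions among dispatches have polynomial growth. That lemma uses only a finite set of constant travel times, so it may be useful for other time-expanded models.

Three questions remain open. We do not know whether the dependence on the spread $\rho$ can be removed. For arbitrary quantities and no overload, the best ratio attainable on all fixed networks lies between $3/2$ and 2, assuming P ≠ NP. Finally, our proof uses free holding and does not require vehicles to be balanced at terminals. Including either holding costs or vehicle balance would need new arguments.
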